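# A Short Proof of Overtraining in Linear Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Fukumizu's theorem that batch learning overtrains a three-layer linear network with redundant hidden units. The trajectory stays below an explicit diagonal matrix, and a trace inequality turns this bound into a shrinkage of the network. No expansion of the solution is needed. The proof covers every overrealizable target rank and the whole time interval of the theorem. It also makes the technical conditions explicit and bounds the gain from early stopping.

## 1 Introduction

A network *overtrains* if its generalization error is smaller at some finite time than at the end of learning. Fukumizu ([1], Theorem 2) found that this happens in three-layer linear networks in the *overrealizable* case, where the rank of the target is less than the number of hidden units.

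In [1] the theorem is stated with unspecified technical conditions and an outline of the argument, and longer accounts are given in [2] and [3]. We follow the outline in [1], and have not compared our conditions with the full texts of [2] and [3]. The outline starts from the closed solution of a matrix Riccati equation, of the type known for Oja's flow ([4]). It then approximates the network by means of a moving orthogonal projection, and extracts the slowest mode of that projection. The closed solution has since been extended to other initializations and to high dimensions ([5], [6]).

The effect to be detected is of second order in the slowest mode, so such an approximation must be very accurate. In this paper, we obtain the sign of the effect from an exact inequality. The slow components need not be computed at all. It is enough to bound their size from below, and one null vector does this.

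The symmetric form of the learning equation, the time interval, and the explanation by shrinkage are Fukumizu's. Our tools also have precedents. Bounds in the positive semidefinite order are classical for Riccati equations ([7], Section 4), and the trial vector in Lemma 1 is the usual one in the analysis of subspace iteration. Lemma 2 adapts the standard proof of Ky Fan's maximum principle, and is a relative of the curvature lemma of Vu and Lei ([8], Lemma 4.2). We do not assume any of these results.

## 2 Learning in linear networks

The model is $\boldsymbol f(\boldsymbol x;A,B)=BA\boldsymbol x$, trained on $N$ noisy samples. The assumptions of [1] are as follows.

- (a) $A$ is $H\times L$ and $B$ is $L\times H$, with $H\le L$.
- (b) The true function is $W_0\boldsymbol x$, where $W_0=B_0A_0$ has rank $r$.
- (c) $\mathrm E[\boldsymbol x\boldsymbol x^T]=I_L$.
- (d) $A(0)A(0)^T=B(0)^TB(0)$, and this matrix has rank $H$.

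The overtraining theorem refers to an $(H+1)$-th singular value, so we have $H<L$ throughout. We write $\langle X,Y\rangle=\mathrm{Tr}[X^TY]$ and $\|X\|^2=\langle X,X\rangle$. The relation $X\preceq Y$ means that $Y-X$ is positive semidefinite. By (c), the generalization error is $\mathrm E_{gen}=\|BA-W_0\|^2$.

The theorem concerns the large-$N$ form of steepest descent, eq.(9) of [1], which we take as our model. Put $\varepsilon=1/\sqrt N$ and $\tau=\beta Nt$, where $\beta$ is the learning rate. With a prime for $d/d\tau$, the equation is

$$A'=B^T(F-BA),\qquad B'=(F-BA)A^T,\qquad F=W_0+\varepsilon Z. \tag{1}$$

The matrix $Z$ collects the fluctuations of the sample and does not depend on time.

Following [1], up to a factor $\sqrt2$, we introduce

$$R=\frac1{\sqrt2}\begin{pmatrix}A^T\\ B\end{pmatrix},\qquad S=\begin{pmatrix}O&F^T\\F&O\end{pmatrix},\qquad S_0=\begin{pmatrix}O&W_0^T\\W_0&O\end{pmatrix},$$

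and put $G=R^TR$ and $P=RR^T$. Eq.(1) gives $(AA^T)'=(B^TB)'$. Hence $AA^T=B^TB=G$ by (d), and

$$R'=SR-RG. \tag{2}$$

The solution exists for all $\tau\ge0$, since $(\|R\|^2)'\le2\|S\|\|R\|^2$. From $\|BA\|^2=\mathrm{Tr}[G^2]=\|P\|^2$ and $\langle BA,W_0\rangle=\langle P,S_0\rangle$, we obtain

$$\mathrm E_{gen}=\mathcal E(P):=\|P\|^2-2\langle P,S_0\rangle+\|W_0\|^2. \tag{3}$$

Let $F=\sum_{j=1}^L\lambda_j\boldsymbol b_j\boldsymbol a_j^T$ be a singular value decomposition with $\lambda_1\ge\dots\ge\lambda_L$, and write $j^*=2L+1-j$. The vectors

$$\boldsymbol e_j=\frac1{\sqrt2}\begin{pmatrix}\boldsymbol a_j\\ \boldsymbol b_j\end{pmatrix},\qquad \boldsymbol e_{j^*}=\frac1{\sqrt2}\begin{pmatrix}\boldsymbol a_j\\ -\boldsymbol b_j\end{pmatrix}$$

form an orthonormal eigenbasis of $S$, with eigenvalues $\lambda_j$ and $\lambda_{j^*}=-\lambda_j$. *From now on, all coordinates in $\mathbb R^{2L}$ refer to this basis.* Thus $S=\mathrm{diag}(\lambda_1,\dots,\lambda_{2L})$, with nonincreasing entries. We write $R_{top}$ for the first $H$ rows of $R(0)$. For a diagonal matrix $D$, the matrix $D_H$ keeps the first $H$ diagonal entries and has zeros elsewhere.

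## 3 Learning curves – A small example –

The smallest case shows the mechanism. Let $L=2$, $H=1$, $W_0=O$, and $1>\lambda_1>\lambda_2>0$. For $R=x_1\boldsymbol e_1+x_2\boldsymbol e_2$, we have

$$x_i'=(\lambda_i-x_1^2-x_2^2)\,x_i,\qquad \mathrm E_{gen}=(x_1^2+x_2^2)^2 .$$

The function $h=1-x_1^2/\lambda_1-x_2^2/\lambda_2$ satisfies $h'=-2(x_1^2+x_2^2)h$, so the ellipse $h=0$ is invariant. Start on it with $x_1x_2\neq0$. The ratio $x_2/x_1$ decays like $e^{-(\lambda_1-\lambda_2)\tau}$, and the point slides toward an end of the major axis, where $\mathrm E_{gen}$ is largest. The network therefore overtrains.

The example also shows that (a)–(d) alone are not sufficient. If $R(0)=\boldsymbol e_k$ with $k=1$ or $2$, then $x_k^2$ decreases from $1$ to $\lambda_k$, and there is no overtraining.

## 4 Overtraining from a bound on the trajectory

We replace the ellipse by a time-dependent ellipsoid that contains every trajectory.

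### 4.1 An upper bound on learning dynamics

For $\tau>0$, define

$$U=\mathrm{diag}(u_1,\dots,u_{2L})=\Big(2\int_0^\tau e^{-2Ss}\,ds\Big)^{-1}.$$

The integral shows that $u_1\ge\dots\ge u_{2L}>0$. When $\lambda_j>0$, we have

$$u_j=\frac{\lambda_j}{1-e^{-2\lambda_j\tau}},\qquad u_{j^*}=u_j-\lambda_j=u_je^{-2\lambda_j\tau}. \tag{4}$$

Put $p_i=P_{ii}/u_i$.

**Lemma 1 (Upper bound).** *For all $\tau>0$, we have $O\preceq P\preceq U$. If $R_{top}$ is invertible and $\kappa=(1+\|R(0)\|^2)\|R_{top}^{-1}\|^2$, then*

$$1-p_j\le\kappa\,(1+2\tau)\,u_j\,e^{-2(\lambda_j-\lambda_{H+1})\tau}\qquad(j\le H). \tag{5}$$

*Proof.* Let $C$ be the invertible matrix defined by $C'=-CG$ and $C(0)=I_H$. Then

$$R=e^{S\tau}R(0)\,C, \tag{6}$$

because both sides solve the linear equation $Y'=SY-YG$ with the same initial value.

The matrix $U^{-1}$ vanishes at $\tau=0$ and satisfies $(U^{-1})'+2SU^{-1}=2I$. Therefore $J=R^TU^{-1}R+C^TC$ satisfies

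$$J'=2G-GJ-JG,\qquad J(0)=I_H,$$

whose unique solution is $J=I_H$. In other words, the columns of

$$Q=\begin{pmatrix}U^{-1/2}R\\ C\end{pmatrix}$$

are orthonormal. The upper left block of the orthogonal projection $QQ^T$ is $U^{-1/2}PU^{-1/2}$, which proves $O\preceq P\preceq U$.

It also follows that $1-p_j$ is the squared distance from $(\boldsymbol e_j,\boldsymbol 0)$ to the column space of $Q$. By eq.(6), this space consists of the vectors $(U^{-1/2}e^{S\tau}R(0)\boldsymbol y,\ \boldsymbol y)$. Take for $\boldsymbol y$ the $j$-th column of $u_j^{1/2}e^{-\lambda_j\tau}R_{top}^{-1}$. The first $H$ coordinates then agree with those of $(\boldsymbol e_j,\boldsymbol 0)$. For $i>H$, we have

$$e^{2\lambda_i\tau}/u_i=2\int_0^\tau e^{2\lambda_is}ds\le2\tau e^{2\lambda_{H+1}\tau},$$

since $\lambda_{H+1}\ge0$. Hence $1-p_j\le2\tau e^{2\lambda_{H+1}\tau}\|R(0)\boldsymbol y\|^2+\|\boldsymbol y\|^2$, which gives eq.(5). ∎

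The next lemma uses only $O\preceq P\preceq U$ and $\operatorname{rank}P\le H$. It says that any deviation from $U_H$ reduces the norm.

**Lemma 2 (Shrinkage).** *Let $\gamma=(u_H^2-u_{H+1}^2)/(u_H^2+u_{H+1}^2)$ and $\xi=\sum_{j\le H}u_j^2(1-p_j)$. Then*

$$\|P\|^2\le\|U_H\|^2-\gamma\|P-U_H\|^2,\qquad \|P-U_H\|^2\le2\xi. \tag{7}$$

*Proof.* The $p_i$ are the diagonal entries of $U^{-1/2}PU^{-1/2}$, which has rank at most $H$ and eigenvalues in $[0,1]$. Thus $0\le p_i\le1$ and $\sum_{i>H}p_i\le\sum_{j\le H}(1-p_j)$. For $\eta=\sum_{i>H}u_i^2p_i$, this gives $u_H^2\eta\le u_{H+1}^2\xi$, or equivalently

$$\xi-\eta\ge\gamma(\xi+\eta).$$

Since $P$ and $U-P$ are positive semidefinite,

$$\|P\|^2\le\langle P,U\rangle=\|U_H\|^2-(\xi-\eta).$$

Together with $\langle P,U_H\rangle=\|U_H\|^2-\xi$, this yields

$$\|P-U_H\|^2\le\xi+\eta\le2\xi .$$

The three displayed inequalities prove eq.(7). ∎

### 4.2 Behavior of the generalization error

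Let $r<H$. As in [1], write $\lambda_j=\varepsilon\tilde\lambda_j$ for $r<j\le L$, and put

$$\delta=\exp\{-\beta\sqrt N(\tilde\lambda_H-\tilde\lambda_{H+1})t\}=e^{-(\lambda_H-\lambda_{H+1})\tau}.$$

Our technical conditions involve an arbitrary constant $K\ge1$.

- (e) $\|Z\|\le K$, the positive singular values of $W_0$ lie in $[1/K,K]$, and both $\tilde\lambda_{H+1}$ and $\tilde\lambda_H-\tilde\lambda_{H+1}$ are at least $1/K$.
- (f) $R_{top}$ is invertible, and $\|R(0)\|$ and $\|R_{top}^{-1}\|$ are at most $N^K$.
- (g) There is a unit vector $\boldsymbol n\in\mathrm{span}(\boldsymbol e_1,\dots,\boldsymbol e_{H+1})$ with $R(0)^T\boldsymbol n=\boldsymbol 0$ and $|n_H|\ge1/K$.

Condition (e) quantifies the "constant order" assumptions of [1]. There all the $\tilde\lambda_j$ are distinct, while we need only one gap.

By Cramer's rule, (f) and (g) say quantitatively that two minors of $R(0)$ are nonzero: those on the rows $1,\dots,H$ and on the rows $1,\dots,H-1,H+1$. We show after the proof that this is generic. Neither condition can be omitted: in Section 3, the start $\boldsymbol e_2$ violates only (f), and the start $\boldsymbol e_1$ violates only (g).

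**Theorem 1 (Fukumizu's overtraining theorem).** *Let $r<H$. There is $c>0$, depending only on $K$ and $L$, with the following property. Under (a)–(g), $BA$ converges to the best rank $H$ approximation of $F$, and*

$$\mathrm E_{gen}(t)\le \mathrm E_{gen}(\infty)-\frac{\varepsilon^2\delta^2}{4K^6} \tag{8}$$

*for every $t$ such that $\varepsilon/c\le\delta\le c$. In particular, $\mathrm E_{gen}(t)<\mathrm E_{gen}(\infty)$ whenever $\varepsilon\ll\delta\ll1$.*

*Proof.* As $\tau\to\infty$, eq.(4) gives $U_H\to S_H$, and eq.(5) gives $\xi\to0$. By Lemma 2, $P\to S_H$. In the original coordinates $BA$ is the lower left block of $2P$, so $BA\to\sum_{j\le H}\lambda_j\boldsymbol b_j\boldsymbol a_j^T$. Moreover, $\mathrm E_{gen}(\infty)=\mathcal E(S_H)$.

Put $\Delta=P-U_H$ and $d=\|\Delta\|$. Eqs.(3) and (7) give

$$\mathrm E_{gen}(t)-\mathrm E_{gen}(\infty)\le-\gamma d^2+\big[\mathcal E(U_H)-\mathcal E(S_H)\big]-2\langle\Delta,S_0\rangle. \tag{9}$$

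We show that the first term dominates when $\varepsilon/c\le\delta\le c$ and $c$ is small. The constants in $O(\cdot)$ depend only on $K$ and $L$.

The singular values of $F$ and $W_0$ differ by at most $K\varepsilon$ (Weyl's inequality). Hence $\lambda_1=O(1)$ and $\lambda_H\le\lambda_{r+1}\le K\varepsilon$. With (e), this gives

$$\tau\ge\frac1{K\varepsilon},\qquad \rho:=e^{-2\lambda_{H+1}\tau}\le\delta^{2/K^2},\qquad \frac{\lambda_{H+1}}{\lambda_H}\le1-\frac1{K^2}.$$

By eq.(4), $\lambda_j\le u_j\le\lambda_j/(1-\rho)$ for $j\le H+1$. For small $c$, we therefore have $u_1=O(1)$, $u_H=O(\varepsilon)$, and $\gamma\ge1-u_{H+1}/u_H\ge1/(2K^2)$.

*The first term.* Let $\boldsymbol z=e^{-S\tau}\boldsymbol n$. Eq.(6) gives $R^T\boldsymbol z=\boldsymbol 0$, so $\Delta\boldsymbol z=-U_H\boldsymbol z$. Since $\|\boldsymbol z\|\le e^{-\lambda_{H+1}\tau}$ and $\|U_H\boldsymbol z\|\ge\lambda_H|n_H|e^{-\lambda_H\tau}$,

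$$d\ge\lambda_H|n_H|\,\delta\ge\varepsilon\delta/K^2. \tag{10}$$

*The second term.* For $j\le H$, eq.(4) gives $0<u_j-\lambda_j=u_{j^*}\le u_{H^*}=u_H\delta^2\rho$. Since $S-S_0=O(\varepsilon)$,

$$\mathcal E(U_H)-\mathcal E(S_H)=\sum_{j\le H}u_{j^*}\big(u_{j^*}+2(S-S_0)_{jj}\big)=O(\varepsilon^2\delta^2\rho). \tag{11}$$

*The third term.* This term vanishes if $r=0$. Otherwise, call the indices $j$ and $j^*$ with $j\le r$ *fast*, and the others *slow*.

If $i$ is slow, then $\|S_0\boldsymbol e_i\|\le|\lambda_i|+\|S-S_0\|=O(\varepsilon)$. The pseudoinverse $S_0^+$ is $O(1)$ by (e). For slow $i$ and $k$, we thus have

$$(S_0)_{ik}=(S_0\boldsymbol e_i)^TS_0^+(S_0\boldsymbol e_k)=O(\varepsilon^2).$$

These entries contribute $O(\varepsilon^2d)$ to $\langle\Delta,S_0\rangle$.

Now let $j\le r$. Since $\varepsilon\le c^2$, we have $\lambda_j-\lambda_{H+1}\ge1/K-2K\varepsilon\ge1/(2K)$. Any matrix $T$ with $O\preceq T\preceq U$ satisfies $T^2\preceq u_1T$. Applying this to $U-P$ and to $P$, we get

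$$\|\Delta\boldsymbol e_j\|^2=\|(U-P)\boldsymbol e_j\|^2\le u_1u_j(1-p_j),\qquad \|\Delta\boldsymbol e_{j^*}\|^2=\|P\boldsymbol e_{j^*}\|^2\le u_1u_{j^*}.$$

By eqs.(4), (5) and condition (f), both are $O(N^{4K}\tau e^{-\tau/K})$. As $N=\varepsilon^{-2}\le K^2\tau^2$, this is $O(\tau^{-8})$, and hence $O(\varepsilon^8)$. The fast rows and columns of the symmetric matrix $\Delta$ therefore contribute $O(\varepsilon^4)$. Since $d\ge\varepsilon^2/K^2$ by eq.(10),

$$\langle\Delta,S_0\rangle=O(\varepsilon^2d+\varepsilon^4)=O(\varepsilon^2d). \tag{12}$$

Substituting eqs.(10)–(12) in eq.(9), we obtain

$$\mathrm E_{gen}(t)-\mathrm E_{gen}(\infty)\le-d^2\Big[\frac1{2K^2}-O\big(\delta^{2/K^2}\big)-O\Big(\frac\varepsilon\delta\Big)\Big].$$

For small $c$, the bracket is at least $1/(4K^2)$, and eq.(10) gives eq.(8). ∎

The two error terms in the bracket account for the two ends of the time interval. When $r=0$, the third term is absent, and eq.(8) holds for all $t$ with $\delta\le c$.

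To see that (f) and (g) are generic, write an initial value satisfying (d) as $A(0)^T=V_1\Gamma$ and $B(0)=V_2\Gamma$. Here $\Gamma$ is positive definite, and $V_1,V_2$ have orthonormal columns. Fix $\Gamma$, and draw $V_1$ and $V_2$ uniformly, independently of each other and of the data. Since $H<L$, the pairs $(V_1,V_2)$ form a connected analytic manifold. Each of the two minors is analytic on it, and is nonzero when the columns of $V_1$ and $V_2$ are the corresponding $\boldsymbol a_j$ and $\boldsymbol b_j$. Both minors are therefore nonzero almost surely. By rotation invariance, the distribution of the coordinates of $R(0)$ does not depend on $F$. The probability of (f) and (g) thus tends to one as $K\to\infty$, uniformly in $N\ge2$.

Although we did not need the closed solution, it is contained in the identity $J=I_H$. Substituting eq.(6) in that identity and solving for $CC^T$ gives

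$$P=e^{S\tau}R(0)\Big[I_H+2\int_0^\tau R(0)^Te^{2Ss}R(0)\,ds\Big]^{-1}R(0)^Te^{S\tau},$$

which is the formula of Theorem 1 of [1] in our normalization.

## 5 Conclusion

We proved the overtraining theorem for the learning equation (1) under explicit generic conditions. The proof rests on the bound $P\preceq U$. Among the positive semidefinite matrices of rank at most $H$ below $U$, the norm is largest at $U_H$, and it falls quadratically with the distance from $U_H$. In the interval $\varepsilon\ll\delta\ll1$, the network is still at a distance of order at least $\varepsilon\delta$ from $U_H$. The resulting shrinkage lowers the generalization error by an amount of order at least $\varepsilon^2\delta^2$, which outweighs the other terms.
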